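# Superlinear convergence of variable metric methods with linear inequalities at degenerate solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andreani, Birgin, Martínez and Yuan proved that the Inexact Variable Metric (IVM) method for minimization on a polyhedron converges superlinearly under a Dennis–Moré condition. They assumed exact subproblem solutions and an isolated limit satisfying strict complementarity, linear independence and second-order sufficiency. We show that no hypothesis on the limit is needed. If the objective is twice continuously differentiable, the matrices and their inverses are bounded (as the method requires), and the subproblems are solved with asymptotic exactness, then a condition of Dennis–Moré type is necessary and sufficient for unit steps and Q-superlinear convergence. When the Hessian is $\nu$-Hölder continuous at the limit $x_*$, a convergent IVM sequence either converges R-linearly or satisfies $\sum_k\|x_k-x_*\|^\nu=\infty$, and this exponent is sharp. If $x_*$ is also a local minimizer, finiteness of this sum replaces second-order sufficiency in the known characterization on the critical cone. At such a minimizer it is also necessary and sufficient for the Q-superlinear convergence of a secant instance of the method that uses no second derivatives. Convexity is not assumed.

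**Key words:** Linear constraints, variable metric methods, Dennis–Moré condition, degenerate solutions, nonmonotone line search.

**AMS Subject Classification:** 65K05, 90C30, 90C53.

## 1 Introduction

The problem studied here is

$$\text{Minimize } f(x)\ \text{ subject to }\ x\in\Omega=\{x\in\mathbb R^n\mid Ax\le b\}. \tag{1}$$

Throughout, $f$ is twice continuously differentiable on an open set containing $\Omega$, and its level sets in $\Omega$ are bounded.

The IVM method of Birgin, Martínez and Raydan [3] combines uniformly convex quadratic subproblems with the nonmonotone line search of [13]. Its local theory for (1) is due to Andreani, Birgin, Martínez and Yuan [2]. Their Theorem 3.2 gives unit steps, identification of the active constraints and superlinear convergence under seven assumptions. These are isolation, strict complementarity, linear independence of the active constraints, a Lipschitz Hessian, a Dennis–Moré condition [8], a positive definite reduced Hessian and exact subproblem solutions.

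Strict complementarity and constraint qualifications can be avoided. Following Bonnans [4], Fernández, Izmailov and Solodov [11] and Sarabi [25] characterized primal superlinear convergence by a Dennis–Moré condition on the critical cone. They assume second-order sufficiency, which can be weakened to noncriticality for a variant of the condition. Dontchev [9] assumes strong metric subregularity, and the proximal quasi-Newton theory of [18] assumes strong convexity. These works cover more general problems than (1), but for (1) their hypotheses make the solution isolated. The same is true of the degenerate case of the active-set method in [14].

Nonisolated solutions have been treated by regularized Newton methods under error bounds [17, 19, 21, 27]; see [23] for the unconstrained case. The regularized methods need a positive semidefinite Hessian at the limit, and Hessian approximations whose error is at most a power of the residual. Lee and Wright [17] showed that the Dennis–Moré condition cannot replace the latter requirement, even for convex quadratics. Their matrices may become singular in the limit.

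In this paper we prove that the situation is different for the uniformly positive definite matrices of the IVM method. There are three results.

1. With asymptotically exact subproblem solutions, unit steps and Q-superlinear convergence are equivalent to a condition of Dennis–Moré type (Theorem 3.1). No isolation, growth condition, error bound or convexity is assumed. This contains Theorem 3.2 of [2].
2. If the Hessian is $\nu$-Hölder at the limit $x_*$, then R-linear convergence is equivalent to $\sum_k\|x_k-x_*\|^\nu<\infty$, for every choice of the matrices (Theorem 4.1). At a local minimizer, and with asymptotically exact subproblem solutions, this summability replaces second-order sufficiency in the characterization of [11, 25] (Theorem 4.2).
3. At a local minimizer where the Hessian is $\nu$-Hölder, an explicit secant method converges Q-superlinearly if and only if the same sum is finite (Theorem 5.1). It then generates an IVM sequence satisfying the condition of Theorem 3.1, although the Hessian may be singular and indefinite.

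Summability of the errors is a familiar hypothesis for secant methods at nonsingular solutions [8]. Here it takes the place of nonsingularity. The second result is a discrete, constrained counterpart of the slow–fast alternative for evolution equations [12]. The third uses the active-set estimate of [10]. The idea of applying such estimates along a trajectory that approaches a nonisolated solution appears in [7] for monotone complementarity problems; see also [26].

Section 2 recalls the method and collects basic estimates. The three results are proved in Sections 3, 4 and 5. Section 6 gives sufficient conditions for summability, and examples. Section 7 contains conclusions.

**Notation.**

$\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_F$ the Frobenius norm. The rows of $A$ are $a_i^T$.

$P_X$ is the projection onto $X$. $T(x)$ and $N(x)$ are the tangent and normal cones of $\Omega$ at $x$.

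$g=\nabla f$, $g_k=g(x_k)$ and $H_k=\nabla^2f(x_k)$.

For a stationary point $x_*$ we write $f_*=f(x_*)$, $g_*=g(x_*)$, $H=\nabla^2f(x_*)$ and $e_k=\|x_k-x_*\|$.

$\mathcal K=\{d\in T(x_*)\mid g_*^Td=0\}$ is the critical cone, and $V$ is its linear span. The polar of $\mathcal K$ is $N(x_*)+\mathbb Rg_*$.

$C$ and $c$ are positive constants that may change from line to line. They never depend on iteration indices.

## 2 The variable metric iteration

Fix $L\ge1$. Let $\mathcal G$ be the set of symmetric positive definite matrices $G$ with $\|G\|\le L$ and $\|G^{-1}\|\le L$.

**Algorithm 2.1: IVM method [2, 3]**

The parameters are $\eta\in(0,1)$, $\gamma\in(0,\frac12)$, $0<\sigma_1<\sigma_2<1$ and an integer $M\ge1$. Start from $x_0\in\Omega$. At iteration $k$ choose any $G_k\in\mathcal G$.

**Step 1.** *Search direction*

Let $\bar d_k$ denote the solution of

$$\text{Minimize } Q_k(d)=\tfrac12d^TG_kd+g_k^Td\ \text{ subject to }\ x_k+d\in\Omega. \tag{2}$$

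Find $d_k$ with $x_k+d_k\in\Omega$ and $Q_k(d_k)\le\eta Q_k(\bar d_k)$. Stop if $d_k=0$.

**Step 2.** *Steplength*

Let $f_k^{\max}=\max\{f(x_j)\mid \max(0,k-M+1)\le j\le k\}$. Beginning with $\alpha=1$, replace $\alpha$ by a number in $[\sigma_1\alpha,\sigma_2\alpha]$ until

$$f(x_k+\alpha d_k)\le f_k^{\max}+\gamma\alpha g_k^Td_k. \tag{3}$$

Set $\alpha_k=\alpha$ and $x_{k+1}=x_k+\alpha_kd_k$.

Only infinite sequences are considered, so no iterate is stationary. As in [16], we measure stationarity by a model decrease. For $x\in\Omega$ and $u\in\mathbb R^n$, define $\omega(x,u)\ge0$ by

$$\omega(x,u)^2=\max_{z\in\Omega}\{2u^T(x-z)-\|x-z\|^2\}.$$

The maximum is attained at $z=P_\Omega(x-u)$, and it is zero exactly when $-u\in N(x)$. Put $\omega(x)=\omega(x,g(x))$ and $\omega_k=\omega(x_k)$.

**Lemma 2.1.** *For $x,y\in\Omega$ and $u,u'\in\mathbb R^n$,*

$$\|x-P_\Omega(x-u)\|\le\omega(x,u),\qquad \omega(x,u')\le\omega(x,u)+2\|u-u'\|, \tag{4}$$

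$$u^T(x-y)\le\omega(x,u)\,[\omega(x,u)+\|x-y\|]. \tag{5}$$

*If $u^T(y-x)\le0$, then $\omega(y,u)\le2\omega(x,u)+\|x-y\|$.*

*Proof.* Write $\omega=\omega(x,u)$. The projection $z=P_\Omega(x-u)$ satisfies $u^T(x-z)\ge\|x-z\|^2$, which gives the first inequality. Applying it to $u'$ we get $\omega(x,u')^2\le\omega^2+2\|u-u'\|\omega(x,u')$, which gives the second.

The choice $z=x+t(y-x)$ with $t\in(0,1]$ yields $2u^T(x-y)\le\omega^2/t+t\|x-y\|^2$. Optimizing over $t$ proves (5).

Finally, if $u^T(y-x)\le0$, then (5) shows that for every $z\in\Omega$

$$2u^T(y-z)-\|y-z\|^2\le2\omega(\omega+\|x-y\|+\|y-z\|)-\|y-z\|^2\le3\omega^2+2\omega\|x-y\|.\qquad\square$$

**Lemma 2.2.** *Every iteration of Algorithm 2.1 satisfies*

$$-g_k^Td_k\ge c(\|d_k\|^2+\omega_k^2),\qquad\|d_k\|+\|\bar d_k\|\le C\omega_k, \tag{6}$$

$$f(x_{k+1})\le f_k^{\max}-c\,\omega_k^2,\qquad\omega_{k+1}\le C\omega_k. \tag{7}$$

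*Moreover $\omega_k\to0$, so all limit points are stationary.*

*Proof.* Evaluating $Q_k$ at $(P_\Omega(x_k-g_k)-x_k)/L$ shows that $Q_k(\bar d_k)\le-\omega_k^2/(2L)$. Hence $-g_k^Td_k\ge(\|d_k\|^2+\eta\omega_k^2)/(2L)$, and the same holds for $\bar d_k$. Together with (5), this gives (6).

The iterates stay in the initial level set. So all trial points lie in a compact convex subset of $\Omega$, on which $g$ is Lipschitz. By (6), inequality (3) holds for all $\alpha$ below a fixed positive number. Thus $\alpha_k\ge c$, which gives the first part of (7). The second part follows from Lemma 2.1 and (6).

The sequence $f_k^{\max}$ is nonincreasing and bounded below. For $k\ge M$ take $j\in[k-M,k-1]$ with $f(x_{j+1})=f_k^{\max}$. Then $c\,\omega_j^2\le f_j^{\max}-f_k^{\max}\to0$, and $\omega_k\le C\omega_j$. $\square$

**Lemma 2.3.** *Uniformly for $x,y$ in a compact subset of $\Omega$, as $\|y-x\|\to0$,*

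$$f(y)-f(x)\le\tfrac12g(x)^T(y-x)+\tfrac12\omega(y)[\omega(y)+\|y-x\|]+o(\|y-x\|^2). \tag{8}$$

*If $x_*$ is a local minimizer, then for $x\in\Omega$ near $x_*$*

$$\omega(x)^2\le C(f(x)-f_*). \tag{9}$$

*Proof.* The trapezoidal rule gives $f(y)-f(x)=\frac12(g(x)+g(y))^T(y-x)+o(\|y-x\|^2)$. Applying (5) at $y$ proves (8). For (9), let $z=P_\Omega(x-g(x))$. By (4), for a fixed small $t>0$,

$$f_*\le f(x+t(z-x))\le f(x)-\tfrac t2\omega(x)^2+Ct^2\omega(x)^2.\qquad\square$$

## 3 Local convergence without nondegeneracy

**Assumption A1** *(Asymptotic exactness)*

$$Q_k(d_k)-Q_k(\bar d_k)=o(\|\bar d_k\|^2).$$

Since $Q_k(d_k)-Q_k(\bar d_k)\ge\|d_k-\bar d_k\|^2/(2L)$, Assumption A1 implies

$$d_k-\bar d_k=o(\|\bar d_k\|),\qquad g_k^T(d_k-\bar d_k)=o(\|\bar d_k\|^2). \tag{10}$$

It can be enforced by requiring a duality gap $o(\|d_k\|^2)$ in (2). Unlike exact solution, it is compatible with interior iterates such as those used in [2].

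Define

$$\bar x_k=x_k+\bar d_k,\qquad v_k=-g_k-G_k\bar d_k\in N(\bar x_k),\qquad w_k=(H_k-G_k)\bar d_k,$$

$$\rho_k=\operatorname{dist}(v_k-w_k,N(\bar x_k))=\operatorname{dist}(-g_k-H_k\bar d_k,N(\bar x_k)).$$

Thus $\rho_k\le\|w_k\|$ is the part of the Dennis–Moré error that cannot be absorbed by changing the multipliers. A related quantity is used in [9].

We use two facts about polyhedra. First, $\Omega$ has finitely many normal cones, and $N(x)\subset N(x_*)$ for $x$ near $x_*$. Second,

$$\text{a polyhedral cone } N \text{ containing } -g_* \text{ coincides with } N+\mathbb Rg_* \text{ near } -g_*. \tag{11}$$

**Lemma 3.1.** *For $y$ in a compact subset of $\Omega$,*

$$\|\bar d_k\|\le C\,[\|x_k-y\|+\operatorname{dist}(-g(y),N(y))].$$

*Proof.* Let $v\in N(y)$ be closest to $-g(y)$. Monotonicity of the normal cone gives $(v_k-v)^T(\bar x_k-y)\ge0$, that is,

$$(\bar x_k-y)^TG_k(\bar x_k-y)\le[G_k(x_k-y)-g_k-v]^T(\bar x_k-y).$$

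Hence $\|\bar x_k-y\|\le L\,[L\|x_k-y\|+\|g_k-g(y)\|+\|g(y)+v\|]$. $\square$

The identification statement in the next lemma is in the spirit of [6].

**Lemma 3.2.** *Let $x_*$ be stationary. There is $\delta>0$ such that $e_k\le\delta$ implies*

$$-g_*\in N(\bar x_k),\qquad\bar x_k-x_*\in\mathcal K,\qquad\rho_k\le\|P_Vw_k\|.$$

*Proof.* By Lemma 3.1, $\|\bar d_k\|\le Ce_k$. So $\bar x_k-x_*$, $v_k+g_*$ and $w_k$ are $O(e_k)$. The normal cones that do not contain $-g_*$ are at a positive distance from it. Therefore $-g_*\in N(\bar x_k)$ if $\delta$ is small. Since also $-g_*\in N(x_*)$, we get $g_*^T(\bar x_k-x_*)=0$, which is the second claim.

If $d\in T(\bar x_k)$ and $g_*^Td=0$, then $\bar x_k+td-x_*\in\mathcal K$ for small $t>0$, so $d\in V$. Taking polars, $V^\perp\subset N(\bar x_k)+\mathbb Rg_*$. The vector $v_k-(w_k-P_Vw_k)$ thus belongs to $N(\bar x_k)+\mathbb Rg_*$ and is close to $-g_*$. By (11) it belongs to $N(\bar x_k)$, which proves the last claim. $\square$

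**Theorem 3.1.** *Let $x_*$ be a limit point of a sequence generated by Algorithm 2.1, and suppose that A1 holds. The following statements are equivalent.*

*(a) $\rho_k=o(\|\bar d_k\|)$.*

*(b) $\alpha_k=1$ for all large $k$, and $x_k\to x_*$ Q-superlinearly.*

*They imply that $\bar x_k-x_*\in\mathcal K$ for all large $k$. Both hold if*

*(c) $P_V(H_k-G_k)\bar d_k=o(\|\bar d_k\|)$.*

*Proof.* Suppose that (a) or (c) holds, and let $J=\{k\mid e_k\le\delta\}$. By Lemma 3.2, $\rho_k=o(\|\bar d_k\|)$ along $J$ in both cases.

For $k\in J$ take $v\in N(\bar x_k)$ with $\|g_k+H_k\bar d_k+v\|=\rho_k$. Since $v^T\bar d_k\ge0$,

$$\bar d_k^TH_k\bar d_k\le-g_k^T\bar d_k+o(\|\bar d_k\|^2).$$

By (10), the same inequality holds for $d_k$. As $d_k\to0$, Taylor's formula gives

$$f(x_k+d_k)-f(x_k)\le\tfrac12g_k^Td_k+o(\|d_k\|^2).$$

By (6) and $\gamma<\frac12$, we have $\alpha_k=1$ for large $k\in J$.

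Now apply Lemma 3.1 to iteration $k+1$ with $y=\bar x_k$. Along $J$,

$$\|\bar d_{k+1}\|\le C\,[\|d_k-\bar d_k\|+\rho_k+\|g(\bar x_k)-g_k-H_k\bar d_k\|]=o(\|\bar d_k\|).$$

In particular, $\|d_{k+1}\|\le\frac12\|d_k\|$ for large $k\in J$. Choose such a $k$ with $e_k+2\|d_k\|\le\delta$. By induction, all later indices belong to $J$. Hence $\|d_{k+1}\|=o(\|d_k\|)$, and the sequence converges, necessarily to $x_*$. Moreover $e_k/\|d_k\|\to1$, which proves (b).

Conversely, (b) and (10) give $\bar x_k-x_*=o(\|\bar d_k\|)$. Therefore

$$g_k+H_k\bar d_k=g_*+o(\|\bar d_k\|). \tag{12}$$

Since $-g_*\in N(\bar x_k)$ for large $k$, (a) follows. The statement about $\mathcal K$ follows from Lemma 3.2. $\square$

**Remark.** Under strict complementarity, $\mathcal K=V$ is the null space of the active constraints. Then (c) is Assumption L5 of [2], and $\bar x_k-x_*\in\mathcal K$ says that these constraints are active at $\bar x_k$. So Theorem 3.1 contains Theorem 3.2 of [2]. The bound on $G_k^{-1}$ supplies, along the steps, the nonsingularity that was required of the Hessian.

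## 4 The slow–fast alternative

**Assumption A2** *(Hölder continuity at the limit)*

The point $x_*$ is stationary, and there is $\nu\in(0,1]$ such that $\|\nabla^2f(x)-H\|\le C\|x-x_*\|^\nu$ for all $x\in\mathbb R^n$ near $x_*$.

We compare $f$ with its model

$$q(x)=g_*^T(x-x_*)+\tfrac12(x-x_*)^TH(x-x_*).$$

Although $f$ need not satisfy an error bound, $q$ always does [20, 24]. Precisely, Robinson's theorem [24] implies that a piecewise affine map $R:\mathbb R^n\to\mathbb R^n$ with a zero satisfies $\operatorname{dist}(x,R^{-1}(0))\le C\|R(x)\|$ whenever $\|R(x)\|$ is small enough.

**Lemma 4.1.** *Under A2, for $x\in\Omega$ near $x_*$,*

$$|q(x)|\le C\,[\omega(x)+\|x-x_*\|^{1+\nu}]^2.$$

*Proof.* Let $R(x)=x-P_\Omega(x-\nabla q(x))$ and $\tilde\omega=\omega(x,\nabla q(x))$. The set $R^{-1}(0)$ consists of the stationary points of $q$ on $\Omega$, and it is a finite union of polyhedra. Let $y$ be a point of this set closest to $x$. By (4) and Robinson's theorem, $\|x-y\|\le C\tilde\omega$.

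If $x$ is close to $x_*$, then $y$ lies in one of those polyhedra that contains $x_*$. The segment $[x_*,y]$ then consists of stationary points, so $q$ is constant on it and $q(y)=0$.

Stationarity of $y$ gives $q(x)\ge-C\|x-y\|^2$. By (5),

$$q(x)\le\nabla q(x)^T(x-y)+C\|x-y\|^2\le C\tilde\omega^2.$$

Finally, $\tilde\omega\le\omega(x)+C\|x-x_*\|^{1+\nu}$ by (4). $\square$

The next lemma is the central estimate. It adapts the Łojasiewicz length argument [1] to the function $q$, which may change sign and need not decrease along the sequence.

**Lemma 4.2.** *Suppose that A2 holds. There are $\delta,C>0$ with the following property. If iterations $k,\dots,K-1$ are performed as in Algorithm 2.1 and $e_k,\dots,e_K\le\delta$, then*

$$\sum_{j=k}^K\omega_j\le C\Big(\omega_k+\omega_K+\sum_{j=k}^Ke_j^{1+\nu}\Big). \tag{13}$$

*Proof.* If $K\le k+M$, this follows from (7). Otherwise, start from the index $K$. Repeatedly pass from an index $i$ to an index in $[i-M,i-1]$ at which $f_{i-1}^{\max}$ is attained, and stop at the first index that is at most $k+M$. This produces indices $k<k_0<\dots<k_m=K$ with $k_0\le k+M$ and $k_{i+1}-k_i\le M$.

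Put $b_i=\omega_{k_i-1}$. By (6) and (7),

$$f(x_{k_{i+1}})+c\,b_{i+1}^2\le f(x_{k_i}),\qquad \omega_{k_i}\le Cb_i,\qquad\|x_{k_{i+1}}-x_{k_i}\|\le Cb_i, \tag{14}$$

$$b_0\le C\omega_k,\qquad\sum_{j=k}^K\omega_j\le C\Big(\omega_k+\sum_{i=1}^mb_i\Big). \tag{15}$$

Write $q_i=q(x_{k_i})$ and $\xi_i=e_{k_i}^{1+\nu}$. Lemma 4.1 gives $|q_i|\le C(b_i+\xi_i)^2$. Since $\|g(x)-\nabla q(x)\|\le C\|x-x_*\|^{1+\nu}$, it follows from (14) that

$$q_{i+1}+c\,b_{i+1}^2\le q_i+C(\xi_i+\xi_{i+1})b_i. \tag{16}$$

The increasing function $\psi(t)=\operatorname{sign}(t)\sqrt{|t|}$ satisfies, for $r>0$,

$$\frac{r}{2\sqrt{|t|+r}}\le\psi(t+r)-\psi(t)\le\sqrt{2r}.$$

Apply $\psi$ to (16), using the lower bound on the left side and the upper bound on the right side. Since $b^2/(b+\xi)\ge b-\xi$, we obtain, for some $c_1>0$,

$$\begin{aligned}c_1(b_{i+1}-\xi_{i+1})&\le\psi(q_i)-\psi(q_{i+1})+C\sqrt{(\xi_i+\xi_{i+1})b_i}\\&\le\psi(q_i)-\psi(q_{i+1})+\tfrac{c_1}2b_i+C(\xi_i+\xi_{i+1}).\end{aligned}$$

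Summing over $i=0,\dots,m-1$,

$$\tfrac{c_1}2\sum_{i=1}^mb_i\le\tfrac{c_1}2b_0+|\psi(q_0)|+|\psi(q_m)|+C\sum_{i=0}^m\xi_i.$$

By Lemma 4.1, $|\psi(q_0)|\le C(b_0+\xi_0)$ and $|\psi(q_m)|\le C(\omega_K+\xi_m)$. Now (15) gives (13). $\square$

**Theorem 4.1.** *Let a sequence generated by Algorithm 2.1 converge to a point $x_*$ satisfying A2. Then the convergence is R-linear if and only if*

$$\sum_ke_k^\nu<\infty. \tag{17}$$

*In that case $e_k\le C\omega_k$ for all large $k$.*

*Proof.* R-linear convergence clearly implies (17). Assume (17), and let $S_k=\sum_{j\ge k}\omega_j$. Letting $K\to\infty$ in (13), we have for large $k$

$$S_k\le C\omega_k+C\sum_{j\ge k}e_j^{1+\nu}<\infty.$$

By (6), $e_j\le CS_k$ for $j\ge k$. So the last term is at most $CS_k\sum_{j\ge k}e_j^\nu$, which is at most $S_k/2$ for large $k$. Thus $S_k\le C\omega_k=C(S_k-S_{k+1})$. Therefore $S_k$ decreases geometrically, and $e_k\le CS_k\le C\omega_k$. $\square$

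Theorem 4.1 requires neither A1 nor minimality of $x_*$. In particular, it applies to the inexact spectral projected gradient method of [2, 3].

The bound $e_k\le C\omega_k$ says that, along the sequence, $x_*$ behaves like an isolated nondegenerate solution. This allows us to weaken (c) to the condition used in [4, 11, 25].

**Theorem 4.2.** *Let $x_*$ be a limit point of a sequence generated by Algorithm 2.1. Suppose that $x_*$ is a local minimizer and that A1 and A2 hold. Then statement (b) of Theorem 3.1 holds if and only if (17) holds and*

$$P_{\mathcal K}\big((H_k-G_k)\bar d_k\big)=o(\|\bar d_k\|). \tag{18}$$

*Proof.* We have $w_k=g_k+H_k\bar d_k+v_k$. If (b) holds, then (17) is clear, and (12) gives $w_k=g_*+v_k+o(\|\bar d_k\|)$. For large $k$, the vector $g_*+v_k$ belongs to the polar of $\mathcal K$. This proves (18).

Conversely, assume (17) and (18), and put $z=\bar x_k-x_*$. For large $k$, Lemmas 3.1 and 3.2 give $z\in\mathcal K$ and $\|z\|+\|\bar d_k\|\le Ce_k$. Hence

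$$Hz=w_k-v_k-g_*+o(e_k).$$

Since $v_k^Tz\ge0$ and $g_*^Tz=0$,

$$z^THz\le\|P_{\mathcal K}w_k\|\,\|z\|+o(e_k^2)=o(e_k^2).$$

So $f(\bar x_k)-f_*=o(e_k^2)$, and by (10) also $f(x_k+d_k)-f_*=o(e_k^2)$. By (9) and Theorem 4.1,

$$\omega(x_k+d_k)=o(e_k)=o(\omega_k).$$

Now (8) and (6) show that $\alpha_k=1$ for large $k$. Finally, $e_{k+1}\le C\omega_{k+1}=o(e_k)$. $\square$

## 5 Obtaining superlinear steps from secant information

We now construct steps that satisfy statement (a) of Theorem 3.1. Whenever $\omega_k$ has been halved, a secant step on an estimated face is attempted. If it is rejected, an IVM iteration is performed. Let

$$\varphi(t)=t\log(3+1/t).$$

This function is increasing, $\varphi(t)\ge t$, and $\sum_{i\ge0}\varphi(2^{-i}t)\le C\varphi(t)$.

**Algorithm 5.1: Secant IVM method**

Take the data of Algorithm 2.1 and set $t=+\infty$. At iteration $k$, stop if $\omega_k=0$. Otherwise proceed as follows.

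**Step 1.** *Decide whether to make an attempt*

If $\omega_k>t/2$, go to Step 5. Otherwise set $t\leftarrow\omega_k$ and call $k$ an *attempt*.

**Step 2.** *Hessian approximation*

If $k=0$ or iteration $k-1$ was ordinary, start a new *series*. Set $s\leftarrow0$ and $\mu\leftarrow1/\log(3+1/\omega_k)$. Let $B_k$ be the symmetric part of the matrix with columns $[g(x_k+\omega_ku_i)-g_k]/\omega_k$, where $u_1,\dots,u_n$ is the canonical basis.

Otherwise use the Powell symmetric Broyden update. With $p=p_{k-1}$ and $r=g_k-g_{k-1}-B_{k-1}p$, set

$$B_k=B_{k-1}+\frac{rp^T+pr^T}{\|p\|^2}-\frac{r^Tp}{\|p\|^4}\,pp^T.$$

**Step 3.** *Step on the estimated face*

Let $I=\{i\mid b_i-a_i^Tx_k\le\sqrt{\omega_k}\}$. Let $P$ be the projector onto the null space of $A_I$, and let $p'$ be the minimum-norm solution of $A_I(x_k+p')=b_I$. Obtain $W$ from $PB_kP$ by inverting the eigenvalues larger than $\mu$ and replacing the others by zero. Set

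$$p_k=p'-W(g_k+B_kp'),\qquad y_k=x_k+p_k.$$

**Step 4.** *Acceptance test*

Suppose that $y_k\in\Omega$ and

$$\|p_k\|\le\varphi(\omega_k),\qquad g_k^Tp_k<0,\qquad f(y_k)\le f_k^{\max}+\gamma g_k^Tp_k, \tag{19}$$

$$s+\omega(y_k)^2/\omega_k^2\le\tfrac14. \tag{20}$$

Then set $x_{k+1}=y_k$, replace $s$ by the left side of (20), call the iteration *special*, and finish it.

**Step 5.** *Ordinary iteration*

Compute $x_{k+1}$ by an iteration of Algorithm 2.1, with any $G_k\in\mathcal G$.

If Step 2 or Step 3 cannot be carried out, the attempt is rejected and Step 5 is executed. The algorithm does not use $\nu$ or any other constant of the problem.

A special iteration halves $\omega_k$, so it is followed by another attempt. A series ends at its first rejected attempt. Successive attempts halve $\omega$. By induction, an attempt $j$ satisfies $\omega_j\le\omega_i$ for all $i\le j$. Consequently,

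$$\sum_{j\ge k,\ j\text{ attempt}}\varphi(\omega_j)\le C\varphi(\omega_k). \tag{21}$$

The proof that $\omega_k\to0$ in Lemma 2.2 remains valid. Indeed, special iterations do not increase $f_k^{\max}$ or $\omega_k$, and $\omega_j$ tends to zero along them. Hence all limit points are stationary, and there are infinitely many attempts.

Define $\ell_j=\varphi(\omega_j)$ for special iterations and $\ell_j=\omega_j$ for ordinary ones. Then $\|x_{j+1}-x_j\|\le C\ell_j$.

**Lemma 5.1.** *If A2 and (17) hold for a sequence generated by Algorithm 5.1, then $e_k\le C\varphi(\omega_k)$ for large $k$. If only finitely many iterations are special, then $e_k\le C\omega_k$ for large $k$.*

*Proof.* Cut $\{k,\dots,K\}$ after each special index. Lemma 4.2 applies to each piece. Every piece but the last ends at a special index. Every piece but the first begins immediately after one, with a smaller value of $\omega$. Summing (13) over the pieces and using (21),

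$$\sum_{j=k}^K\ell_j\le C\Big(\varphi(\omega_k)+\omega_K+\sum_{j=k}^Ke_j^{1+\nu}\Big).$$

Let $K\to\infty$ and absorb the last sum as in the proof of Theorem 4.1. This gives the first claim. The second is the argument of that theorem applied to a tail of the sequence. $\square$

In the rest of this section, $x_*$ is a local minimizer satisfying A2. Let $I_*$ be its active set and $S$ the null space of $A_{I_*}$. Put $\bar H=P_SHP_S$, and let $\lambda$ be the least positive eigenvalue of $\bar H$, with $\lambda=1$ if $\bar H=0$. Note that $g_*\perp S$ and $S\subset\mathcal K$. Local minimality gives $d^THd\ge0$ on $\mathcal K$, so $\bar H$ is positive semidefinite.

**Lemma 5.2.** *For $d\in T(x_*)$,*

$$d^THd\ge-C\|d\|\,g_*^Td. \tag{22}$$

*For small $z\in S$, the point $x=x_*+z$ is feasible, its active set is $I_*$, and*

$$\|P_Sg(x)\|\le\omega(x)\le C(\|\bar Hz\|+\|z\|^{1+\nu}),\qquad f(x)-f_*\le C(\|\bar Hz\|^2+\|z\|^{2+\nu}). \tag{23}$$

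*Proof.* Hoffman's error bound for linear systems [15] gives $\|d-P_{\mathcal K}d\|\le Cg_*^Td$. Since $H$ is nonnegative on $\mathcal K$, (22) follows.

The statements on feasibility and on the active set are clear. The point $x-P_Sg(x)$ is also feasible, and using it in the definition of $\omega$ gives $\|P_Sg(x)\|\le\omega(x)$.

Write $z=z_1+z_2$, with $z_1$ in the range of $\bar H$ and $z_2\in S\cap\ker\bar H$. Then $\|z_1\|\le\|\bar Hz\|/\lambda$, and Taylor's formula gives the bound on $f(x)-f_*$.

For $d\in\mathcal K$ and all real $t$, we have $d+tz_2\in\mathcal K$. So $d^THd+2t\,d^THz_2\ge0$ for all $t$, which forces $d^THz_2=0$. Thus $-Hz_2\in N(x_*)+\mathbb Rg_*$. By (11), $-g_*-Hz_2\in N(x_*)=N(x)$ when $z$ is small. By (4),

$$\omega(x)\le2\|g(x)-g_*-Hz_2\|\le C(\|z_1\|+\|z\|^{1+\nu}).\qquad\square$$

**Lemma 5.3.** *Consider an attempt $k$ at which $e_k$ is small, $I=I_*$ and $\|B_k-H\|<\mu\le\lambda/4$. Put $\tau_k=\|(B_k-H)p_k\|+e_k^{1+\nu}$. Then $y_k\in\Omega\cap(x_*+S)$ and*

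$$\|W\|\le2/\lambda,\qquad\|p_k\|\le Ce_k,\qquad\omega(y_k)\le C\tau_k,\qquad f(y_k)-f_*\le C(\tau_k^2+e_k^{2+\nu}).$$

*Proof.* Here $P=P_S$. Let $\varepsilon=\|B_k-H\|$ and $\bar B=PB_kP$. By Weyl's inequality, each eigenvalue of $\bar B$ lies in $[-\varepsilon,\varepsilon]$ or is at least $3\lambda/4$. Hence $\|W\|\le2/\lambda$. The range of $W$ lies in $S$, so $Wg_*=0$. Moreover $p'=-P_{S^\perp}(x_k-x_*)$. It follows that $\|p_k\|\le Ce_k$ and $y_k\in\Omega\cap(x_*+S)$.

Let $\Pi$ be the spectral projector of $\bar B$ for the eigenvalues in $[-\varepsilon,\varepsilon]$. Then $\|\Pi\bar H\|\le2\varepsilon$. Therefore the vector $r=\bar H(y_k-x_*)$, which lies in the range of $\bar H$, satisfies

$$\|\Pi r\|\le(2\varepsilon/\lambda)\|r\|\le\tfrac12\|r\|.$$

The definition of $p_k$ gives $P(g_k+B_kp_k)=\Pi P(g_k+B_kp')$. Assumption A2 gives $P(g_k+Hp_k)=r+O(e_k^{1+\nu})$. So $r$ differs from a vector in the range of $\Pi$ by at most $C\tau_k$, and

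$$\tfrac12\|r\|\le\|r-\Pi r\|\le C\tau_k.$$

The remaining bounds follow from (23). $\square$

**Theorem 5.1.** *Let $\{x_k\}$ be generated by Algorithm 5.1, and let $x_*$ be a local minimizer satisfying A2. Then $x_k\to x_*$ Q-superlinearly if and only if (17) holds. In that case:*

*(i) From some index $k_0$ on, all iterations are special and belong to one series. Each iteration after $k_0$ evaluates $f$ and $g$ once, and $e_{k_0+j}\le C(4j)^{-j/2}$ for $j\ge1$.*

*(ii) For large $k$, the active set of $x_k$ is $I_*$.*

*(iii) The sequence is also generated by Algorithm 2.1, with a possibly larger $L$ and with matrices for which A1 and statement (a) of Theorem 3.1 hold.*

*Proof.* Only sufficiency of (17) needs proof. By Lemma 5.1, $I=I_*$ at all late attempts, and for large $k$

$$e_k^\nu\le C\omega_k^{\nu/2},\qquad e_k^{1+\nu}\le C\omega_k^{1+\nu/2},\qquad e_k^{2+\nu}=o(\omega_k^2). \tag{24}$$

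*Some series is infinite.* Suppose not. Then infinitely many series are started. Consider one consisting of the attempts $k,\dots,K$, of which $K$ is rejected. We have $\omega_j\le2^{k-j}\omega_k$ for $k\le j\le K$. All the estimates below are uniform over the series, and $o(\cdot)$ refers to $k\to\infty$.

Let $E_j=B_j-H$ and $\theta_j=\|E_jp_j\|/\|p_j\|$, with $\theta_j=0$ if $p_j=0$. By A2 and (24), $\|E_k\|_F\le C\omega_k^{\nu/2}$. For $k\le j<K$ we also have

$$\|g_{j+1}-g_j-Hp_j\|\le C\omega_j^{\nu/2}\|p_j\|.$$

As in [5], the update gives $E_{j+1}=Z_jE_jZ_j+O(\omega_j^{\nu/2})$, where $Z_j$ is the projector onto $p_j^\perp$. Hence

$$\|E_{j+1}\|_F\le(\|E_j\|_F^2-\theta_j^2)^{1/2}+C\omega_j^{\nu/2}.$$

Summing this inequality, and then its square, we obtain

$$\|E_j\|_F\le C\omega_k^{\nu/2}\quad(k\le j\le K),\qquad\sum_{j=k}^K\theta_j^2\le C\omega_k^\nu.$$

Since $\mu=1/\log(3+1/\omega_k)$, Lemma 5.3 applies throughout the series when $k$ is large.

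At the first attempt, $\|p_k\|\le C\varphi(\omega_k)$, so $\tau_k\le C\omega_k^{1+\nu/4}$. For $j>k$ we have $x_j\in x_*+S$, so $p'=0$. By (23),

$$\|p_j\|\le C\|P_Sg_j\|\le C\omega_j,\qquad\tau_j\le C(\theta_j+\omega_j^{\nu/2})\,\omega_j\qquad(k<j\le K). \tag{25}$$

Therefore $\sum_{j=k}^K(\tau_j/\omega_j)^2\le C\omega_k^{\nu/2}$. By Lemma 5.3 and (24), for large $k$ the point $y_K$ is feasible, it passes (20), and

$$\omega(y_K)=o(\omega_K),\qquad f(y_K)-f_*=o(\omega_K^2). \tag{26}$$

We claim that a uniform bound $\|p_K\|\le C\omega_K$ implies (19) for large $k$. The first inequality in (19) is then clear. Let $\Delta=f(x_K)-f_*$, so that $\Delta\ge c\,\omega_K^2$ by (9). Since $y_K\in x_*+S$, we have $-p_K\in T(x_*)$ and

$$0\le-g_*^Tp_K=g_*^T(x_K-x_*)\le\Delta+Ce_K^2.$$

Thus (22) gives $p_K^THp_K\ge-C\omega_K(\Delta+e_K^2)=-o(\Delta)$. By Taylor's formula and (26),

$$-g_K^Tp_K=\Delta-(f(y_K)-f_*)+\tfrac12p_K^THp_K+o(\omega_K^2)\ge\tfrac12\Delta\ge c\,\omega_K^2.$$

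Finally, (8) and (26) give $f(y_K)-f(x_K)\le\frac12g_K^Tp_K+o(\omega_K^2)$. Since $\gamma<\frac12$, the claim follows.

By (25) and the claim, $K>k$ is impossible for large $k$. So every late series is rejected at its first attempt, and only finitely many iterations are special. But then Lemmas 5.1 and 5.3 give $\|p_k\|\le Ce_k\le C\omega_k$, and the claim shows that late first attempts are accepted. This is a contradiction.

*Rate.* Let the infinite series begin at $k_0$. By (20),

$$\sum_{k\ge k_0}(\omega_{k+1}/\omega_k)^2\le\tfrac14.$$

Hence $\omega_{k+1}/\omega_k\to0$. By the arithmetic–geometric mean inequality, $\omega_{k_0+j}\le(4j)^{-j/2}\omega_{k_0}$.

For large $k$ we have $I=I_*$, and so $x_{k+1}\in x_*+S$. This proves (ii). For large $k$ it also gives $p_k=-Wg_k$, where $\|W\|\le1/\mu$ and $\mu$ is now fixed. By (23), $\|p_k\|\le\omega_k/\mu$, whence $e_k\le2\omega_k/\mu$. Also by (23), $\omega_k\le Ce_k$. So $e_k$ and $\omega_k$ are of the same order, which proves Q-superlinear convergence and (i).

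*Matrices.* At a special iteration write $p=p_k$. Choose $v\in N(x_{k+1})$ such that $h=-g_k-v$ satisfies $h^Tp>0$, and set

$$G_k=\mathrm{Id}-\frac{pp^T}{\|p\|^2}+\frac{hh^T}{h^Tp}.$$

This matrix is positive definite and $G_kp=h$. So $p$ is the exact solution of (2), and it passes (3) with $\alpha=1$ by (19).

The choice $v=0$ is always possible, and we use it at finitely many early iterations. For large $k$ take $v=-g_*$. Then

$$\|h\|\le Ce_k\le C\|p\|,\qquad h^Tp=g_k^TWg_k\ge\mu\|p\|^2.$$

The trace of $G_k$ is therefore bounded, and its determinant $h^Tp/\|p\|^2$ is at least $\mu$. Thus $G_k$ and $G_k^{-1}$ are bounded. Assumption A1 holds because all late subproblems are solved exactly, and (a) follows from Theorem 3.1. $\square$

The matrices in (iii) need not be formed in order to run the algorithm.

## 6 Sufficient conditions and examples

Condition (17) concerns the sequence. The following assumption on the problem guarantees it.

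**Assumption A3** *(Łojasiewicz)*

The point $x_*$ is a local minimizer, and there is $\beta\in(\frac1{1+\nu},1)$ such that $f(x)-f_*\le C\omega(x)^{1+\beta}$ for $x\in\Omega$ near $x_*$.

The next proof is a Łojasiewicz argument [1]; see [22] for a general treatment of nonmonotone methods.

**Proposition 6.1.** *If a limit point $x_*$ of a sequence generated by Algorithm 2.1 or Algorithm 5.1 satisfies A2 and A3, then (17) holds.*

*Proof.* Consider first ordinary iterations $k,\dots,K-1$ with $x_k,\dots,x_K$ near $x_*$. We show that $\sum_{j=k}^K\omega_j\le C\omega_k^\beta$. This is clear if $K\le k+M$. Otherwise use the indices of Lemma 4.2, and put $\Delta_i=f(x_{k_i})-f_*\ge0$. By (14) and A3,

$$\Delta_{i+1}+c\,b_{i+1}^2\le\Delta_i,\qquad\Delta_i\le Cb_i^{1+\beta}.$$

Concavity of $t^{\beta/(1+\beta)}$ gives $\Delta_i^{\beta/(1+\beta)}-\Delta_{i+1}^{\beta/(1+\beta)}\ge c\,b_{i+1}$. Summing and using (15) proves the bound.

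Now cut an arbitrary stretch of iterations into pieces, as in Lemma 5.1. Since $\varphi(\omega_j)\le C\omega_j^\beta$ and attempts halve $\omega$, we get $\sum_{j=k}^K\ell_j\le C\omega_k^\beta$ as long as $x_k,\dots,x_K$ stay near $x_*$. If $x_k$ is close enough to $x_*$, this bound shows by induction on $K$ that they stay near $x_*$ forever.

Hence $x_k\to x_*$, and for large $k$ the sums $S_k=\sum_{j\ge k}\ell_j$ satisfy $e_k\le CS_k$ and $S_k^{1/\beta}\le C(S_k-S_{k+1})$. Therefore

$$S_k^\nu\le C(S_k-S_{k+1})S_k^{\nu-1/\beta}\le C\int_{S_{k+1}}^{S_k}t^{\nu-1/\beta}\,dt.$$

The right side is summable because $\nu-1/\beta>-1$. $\square$

Thus, if a limit point satisfies A2 and A3, Algorithm 5.1 converges Q-superlinearly. If A1 also holds, (18) alone characterizes statement (b) for Algorithm 2.1. Given A2, Assumption A3 holds at a local minimizer in each of the following cases.

1. *Second-order sufficiency.* Here $f(x)-f_*\ge c\|x-x_*\|^2$. Lemma 4.1 gives $f(x)-f_*\le C\omega(x)^2+C\|x-x_*\|^{2+\nu}$, and the last term can be absorbed.

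2. *Convex $f$ with a Hölderian error bound.* Suppose that near $x_*$ the distance to the solution set is at most $C\|x-P_\Omega(x-g(x))\|^\kappa$, with $\frac1{1+\nu}<\kappa\le1$. This is the range of exponents treated in [17]. Convexity, (4) and (5) give $f(x)-f_*\le C\omega(x)^{1+\kappa}$.

3. *Kurdyka–Łojasiewicz exponent $\theta\in[\frac12,\frac{1+\nu}{2+\nu})$.* Suppose that $(f(z)-f_*)^\theta\le C\operatorname{dist}(-g(z),N(z))$ for $z\in\Omega$ near $x_*$. At $z=P_\Omega(x-g(x))$ this distance is at most $C\omega(x)$, and $f(x)-f(z)\le C\omega(x)^2$. Hence $f(x)-f_*\le C\omega(x)^{1/\theta}$.

**Example 6.1** *(The exponents are sharp).* Let $f(x)=|x|^{2+\nu}$ and $\Omega=[0,\infty)$. Then A2 holds at $0$, and the inequality in A3 holds with $\beta=1/(1+\nu)$. By (6), every infinite IVM sequence satisfies $x_{k+1}\ge x_k-Cx_k^{1+\nu}$, and so $x_k\ge ck^{-1/\nu}$. With $G_k=1$, exact solutions and a small $x_0>0$, the iterates are of order exactly $k^{-1/\nu}$. Hence the exponent in (17) cannot be increased in Theorem 4.1, and $\beta=1/(1+\nu)$ cannot be allowed in Proposition 6.1.

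**Example 6.2** *(A3 is not necessary).* Let $f(u,v)=\frac12u^2(1+v)+\frac14u^4+v^4$, with the constraint $v\ge0$. At the minimizer $(0,0)$, strict complementarity, second-order sufficiency and A3 all fail. Take $G_k=\mathrm{Id}$, exact solutions, a small $u_0$ and $0<v_0<u_0^2/2$. Unit steps are accepted, and for $k\ge1$ we have $v_k=0$ and $u_{k+1}=-u_k^3$. Condition (c) and (17) therefore hold on an open set of initial points.

**Example 6.3** *(Linearity of the constraints matters).* Minimize $u-\frac34v^2$ subject to $u\ge v^2$. The solution $(0,0)$ satisfies linear independence, strict complementarity and second-order sufficiency. Consider a sequence converging to it with $G_k\in\mathcal G$, exact solutions and unit steps. Since $\|g_k\|\ge1$, the late iterates lie on the boundary. The inequality $g_k^Td_k<0$ then reads $(r-1)(r-\frac12)<0$, where $r=v_{k+1}/v_k$. So no choice of the matrices gives superlinear convergence, and Theorem 5.1 has no direct analogue for curved sets.

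## 7 Conclusions

The nondegeneracy assumptions in the superlinear convergence theorem of [2] can all be removed. Uniform positive definiteness of the matrices, which the method already imposes, does their work. With a Hölder continuous Hessian, the single condition (17) separates linearly convergent sequences from slow ones. At local minimizers it also decides whether Algorithm 5.1 converges superlinearly.

Some questions remain. Theorems 4.2 and 5.1 do not cover convergence to saddle points. Algorithm 5.1 needs finite differences at the start of each series, a projection at each iteration and a spectral decomposition at each attempt. We have not tested it numerically. It would be useful to know whether a standard positive definite update, used directly in (2) without any estimate of the face, satisfies (18) at degenerate nonconvex solutions.
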